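# The Time Needed to Reach Certified Capacity at a Reflexive Stability Boundary

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper asks how quickly capacity can be raised towards an unknown spectral stability limit that must never be crossed, when the evidence consists of the positions generated by that capacity. In a market of $p$ assets, a procedure that stays at a conservative capacity needs at least order $(2\varepsilon)^{-2p}/p$ periods to locate the limit to relative accuracy $\varepsilon$. A policy that moves in certified steps needs only order $p^2/\varepsilon$ periods, up to a logarithm, whatever the Jordan structure or conditioning of the market. No safe policy is faster in the worst case. An economic buffer can undo this gain. If capacity must remain a fraction $\eta$ below the limit, the minimax time is multiplied by $\{\varepsilon/(\varepsilon-\eta)\}^{\Theta(p)}$. All bounds hold in finite samples.

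---

**Keywords:** cross-impact; capacity control; defective roots; safe learning; minimax bounds
**JEL classification:** C12; C32; C44; G11

## 1. Introduction

Temporary cross-impact makes today's positions depend on yesterday's, and the strength of that dependence grows with risk-bearing capacity. Past a certain capacity, the position recursion no longer contracts. Rodríguez Domínguez (2026a) estimates this limit from one sample and converts a confidence region into one capacity decision, which keeps an economic buffer $\eta$ with high probability. He also shows that a defective root slows inference: at a Jordan block of size two, the margin converges at rate $T^{-1/4}$.

In that analysis the sample comes before the decision, and its dependence is bounded uniformly in the distance to the boundary. In a reflexive market, however, the decision produces the next sample. More capacity makes the dangerous mode more persistent and easier to see, but the most informative capacities are also the closest to being unsafe. The question studied here is how long it takes to come within a fraction $\varepsilon$ of the limit while keeping the buffer at every date.

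For small $\varepsilon$, this paper shows that the minimax time is

$$
\frac{p^2}{\varepsilon}\left(\frac{\varepsilon}{\varepsilon-\eta}\right)^{\Theta(p)},
$$

up to a logarithmic factor. Without a buffer, repeated certification therefore replaces the defective-root rate $T^{-1/(2p)}$ by $T^{-1}$, with no assumption on eigenvectors, matrix norms, or the conditioning of shocks. The factor $p^2$ has two sources. At relative distance $g$ from the limit, a certificate takes about $p/g$ periods, and it licenses a step of only about $g/p$. A buffer demands evidence about capacities well beyond those visited, and a defective root makes that evidence exponentially expensive.

Section 2 discusses earlier work. Section 3 states the model, the lower bounds, and the policy that attains them. Section 4 interprets the results and records their limits, and Section 5 concludes. Proofs are in the appendices.

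## 2. Related literature and positioning

The boundary comes from Rodríguez Domínguez (2026b). The buffer, and the projection of a confidence set onto a capacity bound, come from Rodríguez Domínguez (2026a), which does not treat a sequence of decisions or give a rate for the capacity lost.

Approaching an instability by stages is an old engineering practice. Southwell (1932) infers a buckling load from smaller loads, and Zimmerman and Weissenburger (1964) infer a flutter speed from subcritical flights. The closest algorithmic idea is discount annealing (Lamperski, 2020; Perdomo, Umenberger and Simchowitz, 2021), in which a scalar parameter is raised as far as the current Lyapunov cost allows. Guarantees expressed through such costs deteriorate with nonnormality, whereas the bounds below involve only the spectrum. Safe learning under state or input constraints is studied by Ahmadi et al. (2023) and by Hutchinson, Jiang and Alizadeh (2026). I know of no earlier determination of the time needed to approach an unknown stability limit safely.

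Each step of the policy requires inference on an autoregression near the unit circle. Mikusheva (2007) treats the scalar case uniformly. Holberg and Ditlevsen (2023) treat vector processes, under conditions that exclude Jordan blocks near the circle and bound the conditioning. Simchowitz et al. (2018) give finite-sample bounds for the transition matrix. The confidence set used here is a tool for the sequential problem. Its coverage proof is a self-normalized martingale argument in the manner of Bercu and Touati (2008). Its accuracy rests on bounds for powers of contractions of the kind developed by Pták (1968) and Szehr, Reeb and Wolf (2015).

The lower bounds use change of measure, as in Jedra and Proutiere (2019), and chains of integrators, which Tsiamis and Pappas (2021) showed to be hard to identify. Saligrama (2026) studies the principle that a safe controller must obtain its information before it commits. The additional step here is to apply that principle at $p+1$ nested capacities, and to show that evidence gathered for one of them is of little use for distant ones, however the policy times its moves.

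## 3. Model, inference, and capacity paths

### 3.1 Boundary and observed positions

Let $Q\succ0$ be conditional risk, let $K$ be temporary cross-impact, and put $M=Q^{-1}K$. Suppose that the destabilizing intensity $d=-\min_{\lambda\in\operatorname{spec}M}\operatorname{Re}\lambda$ is positive. At capacity $a$, the margin of Rodríguez Domínguez (2026a) is $m=\tfrac12-ad$. Define the capacity limit and the relative gap by

$$
a^*=\frac1{2d},\qquad g=1-\frac a{a^*}=2m .
$$

Positions $x_t\in\mathbb R^p$ are modelled as mean–variance demands against an unobserved signal $s_t$, net of impact: $Qx_t=a_t\{s_t-K(x_t-x_{t-1})\}$. With $b_t=1/a_t$ and $\zeta_t=Q^{-1}s_t$, this is

$$
b_tx_t+M(x_t-x_{t-1})=\zeta_t,\qquad \zeta_t\ \text{i.i.d. }N(0,\Omega),\quad\Omega\succ0. \tag{3.1}
$$

At a constant capacity $a<a^*$, equation (3.1) is an autoregression with transition matrix $B=(I+aM)^{-1}aM$. Its eigenvalues are $\mu=a\lambda/(1+a\lambda)$. Writing $\Pi(z)=(1-|z|^2)/|1-z|^2$, one has

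$$
\Pi(\mu)=1+2a\operatorname{Re}\lambda,\qquad g=\min_{\mu\in\operatorname{spec}B}\Pi(\mu). \tag{3.2}
$$

Thus the recursion contracts exactly when $m>0$.

A *policy* chooses $a_t>0$ from $x_0,\dots,x_{t-1}$ and independent randomization. It *succeeds by time $T$* if

$$
a_t<(1-\eta)a^*\ \text{ for all }t\le T,\qquad\text{and}\qquad a_T\ge(1-\varepsilon)a^*. \tag{3.3}
$$

The first condition says that the margin always exceeds $\eta/2$. A run ends, unsuccessfully, at its first violation.

Let $\mathcal M_\Lambda$ be the class of markets $(M,\Omega,x_0)$ for which $2/3\le a^*\le1$ and every eigenvalue of $M$ has modulus at most $\Lambda$. The first restriction supplies a known safe starting capacity, namely $1/2$. Neither $\|M\|$, the Jordan form, the conditioning of $\Omega$, nor $x_0$ is restricted. Let $T^*$ be the least $T$ for which some policy succeeds with probability at least $1-\alpha$ in every market of the class.

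Throughout,

$$
\Lambda\ge1,\qquad 0<\alpha\le\frac18,\qquad 0\le\eta<\varepsilon\le\frac1{12p},\qquad R=\frac{\varepsilon}{\varepsilon-\eta}.
$$

The letter $c$ denotes positive universal constants, and $C$ denotes constants that depend at most on $\Lambda$.

**Theorem 1 (minimax time to capacity).**

$$
c\,\frac{p^2}{\varepsilon}\,R^{p/16}\log\frac1\alpha\;\le\;T^*\;\le\;C\,\frac{p^2}{\varepsilon}\,R^{Cp}\log\frac p{\alpha\varepsilon}. \tag{3.4}
$$

For $R\ge2$, moreover,

$$
\frac{R^{2p}}{36\,\varepsilon}\log\frac1\alpha\;\le\;T^*\;\le\;C\,\frac{p^2}{\varepsilon}\,(2800R)^{2p}\log^3(2R)\log\frac p{\alpha\varepsilon}. \tag{3.5}
$$

The logarithms match when $\alpha\le\varepsilon/p$, which gives the following immediate consequence.

**Corollary 2 (affordable buffers).** Let $\alpha\le\varepsilon/p$. If $\eta\le\varepsilon/(2p)$, then

$$
T^*\asymp\frac{p^2}{\varepsilon}\log\frac1\alpha .
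$$

As $p$ grows, $\varepsilon T^*/\log(1/\alpha)$ is bounded by a polynomial in $p$ if and only if $\eta/\varepsilon=O((\log p)/p)$.

### 3.2 What a defective root conceals

The hardest market has a single Jordan block of size $p$. Small rank-one changes of its cross-impact matrix lower the limit while leaving almost no trace in positions, until capacity is very close to the lowered limit.

**Theorem 3 (lower bounds).**

(a) Suppose that a procedure keeps $a_t\le1/2$ for $T$ periods and then reports a number that lies in $[(1-\varepsilon)a^*,a^*)$ with probability at least $1-\alpha$ throughout $\mathcal M_\Lambda$. Then

$$
T\ge\frac{(2\varepsilon)^{-2p}}{18p}\log\frac1\alpha .
$$

(b) $T^*\ge(36\varepsilon)^{-1}R^{2p}\log(1/\alpha)$.

(c) $T^*\ge c\,p^2\varepsilon^{-1}e^{p\eta/(8\varepsilon)}\log(1/\alpha)$.

Parts (a) and (b) each compare two markets. Part (c) requires more, because a policy may wait for an unusually informative fluctuation and then cross several levels at once. Appendix A controls this possibility through an energy identity that is valid along every capacity path.

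### 3.3 Projected inference within an epoch

Hold capacity fixed for an *epoch* of $N=(k+1)h$ periods, and relabel the last position before the epoch as $x_0$. Put $n=kh$. For a complex portfolio $w$, let $y_t=w^*x_t$ and

$$
\hat r_l(w)=\frac{\sum_{t=0}^{n-1}y_{t+l}\,\bar y_t}{\sum_{t=0}^{n-1}|y_t|^2},\qquad 0\le l\le h,
$$

whenever the denominator is positive. If $w$ is a left eigenvector of $B$, then $y_t$ is a scalar autoregression, whatever the rest of the Jordan form. This suggests the set

$$
\mathcal Z=\bigl\{z\in\mathbb C:\ \text{for some }w,\ |\hat r_l(w)-z^l|\le\beta\ \text{ for all }1\le l\le h\bigr\}.
$$

Project it through (3.2) by setting $\hat g=\inf_{z\in\mathcal Z\setminus\{1\}}\Pi(z)$, with $\hat g=0$ if there is no such $z$.

**Proposition 4 (coverage and resolution).** Let $x_t=Bx_{t-1}+\xi_t$, where $B$ is real, $x_0$ is fixed, and the $\xi_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. Let $k\ge2$ and $0<\beta\le1/200$.

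(a) Any given eigenvalue of $B$ belongs to $\mathcal Z$ with probability at least $1-4he^{-\beta^2k/64}$.

(b) Suppose that the eigenvalues satisfy $|\mu_i|\le1-\delta$ for some $\delta>0$, and that $h\ge3\{2p+\log(1/\beta)\}/\delta$. With probability at least $1-26he^{-\beta^2k/64}$, one has $|\hat r_h(w)|\le93\beta$ for all $w\ne0$, and every $z\in\mathcal Z$ satisfies

$$
|z|^h\le100\beta,\qquad \min_i\left|\frac{z-\mu_i}{1-\bar\mu_iz}\right|\le700\,\beta^{1/p}. \tag{3.6}
$$

The two inequalities in (3.6) serve different purposes. The first cheaply certifies a small part of the gap. The second certifies nearly all of it, at a cost exponential in $p$. Appendix B contains the proof.

### 3.4 From inference to a capacity path

The policy starts at $a=1/2$. After each epoch it makes the update

$$
a\longleftarrow a\,\{1+(\hat g-\eta)_+\}. \tag{3.7}
$$

This is a slightly shortened form of the step $(1-\eta)a/(1-\hat g)$, which is the capacity rule of Rodríguez Domínguez (2026a) with no overshoot allowance.

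The epoch lengths are fixed in advance. Put $\kappa=1/\{2(1+\Lambda)^2\}$ and $D=100/\kappa$, and choose

$$
\beta=\begin{cases}e^{-1-Dp\eta/\varepsilon}/200,&\eta\le\varepsilon/D,\\ (2800R)^{-p},&\eta>\varepsilon/D.\end{cases}
$$

There are phases $j=0,\dots,J$, where $J=\lfloor\log_2\{1/(2\varepsilon)\}\rfloor$. Phase $j$ aims at the gap $\gamma_j=2^{J-j}\varepsilon$. It consists of $n_{\rm ep}=\lceil2Dp+4\log(2R)\rceil$ epochs, with

$$
h_j=\left\lceil\frac{3\{2p+\log(1/\beta)\}}{\kappa\gamma_j}\right\rceil,\qquad
k=\left\lceil\frac{64}{\beta^2}\log\frac{30\,h_Jn_{\rm ep}(J+1)}{\alpha}\right\rceil .
$$

The final capacity is deployed for one further period.

**Theorem 5 (certified capacity path).** In every market with $(1-\eta)a^*>1/2$, this policy keeps the buffer at all dates with probability at least $1-\alpha$. In every market of $\mathcal M_\Lambda$, it succeeds with probability at least $1-\alpha$, and its duration satisfies the upper bounds in (3.4) and (3.5).

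An incorrect value of $\Lambda$ can therefore slow progress, but it does not affect safety. Appendix C proves Theorem 5 and completes the proof of Theorem 1.

## 4. Interpretation and limits

The table compares three designs, with logarithmic factors omitted.

| Design | Periods required | Accuracy after $T$ periods when $p=2$ |
|---|---|---|
| Capacity kept at or below $1/2$ | at least order $(2\varepsilon)^{-2p}/p$ | no better than $T^{-1/4}$ |
| Safe path, no buffer | order $p^2/\varepsilon$ | $T^{-1}$ |
| Safe path, fixed buffer, $\varepsilon\downarrow\eta$, fixed $p$ | order $(\varepsilon-\eta)^{-2p}$ | $\varepsilon-\eta$ of order $T^{-1/4}$ |

The first and third rows reproduce the exponent that Rodríguez Domínguez (2026a) finds at a two-dimensional Jordan block. The second shows that this exponent is not intrinsic to the boundary. It reflects the distance between the capacities observed and the capacity being certified. A buffer keeps that distance open, so it has an informational cost in addition to the capacity it withholds.

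When $\eta\le\varepsilon/D$, the policy needs only one singular value calculation per epoch. Let $S_l=\sum_{t<n}x_{t+l}x_t'$ and $\bar\rho^{\,h}=\|S_0^{-1/2}S_hS_0^{-1/2}\|+\beta$. Appendix C shows that $(1-\bar\rho)/(1+\bar\rho)$ may replace $\hat g$. No efficient computation is claimed for larger buffers.

The results concern model (3.1), with Gaussian signals and constant $(Q,K)$. The policy needs no prices or instruments, and the lower bounds do not cover procedures that observe them. The hard markets have signals close to a single factor, so better-conditioned classes may have a milder dependence on $p$. The numerical constants are far from practical. Two gaps remain: a logarithmic factor at fixed $\alpha$, and the constant multiplying $p$ in the exponent of (3.4).

## 5. Conclusion

Capacity at a reflexive boundary is both a decision and an experiment. Used in both roles, it can be brought within a fraction $\varepsilon$ of an unknown limit in about $p^2/\varepsilon$ periods without crossing it, and this order is optimal. Defective roots then cost only a polynomial factor in the dimension. Their exponential cost returns once the required buffer is substantially larger than $\varepsilon(\log p)/p$.

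---

## Appendix A. Lower bounds

### The hard markets

Let $L$ be the shift $Le_i=e_{i+1}$, $Le_p=0$. Put

$$
M_0=-\tfrac12I-L,\qquad x_0=0,\qquad \Omega=\operatorname{diag}(1,\omega,\dots,\omega),
$$

where $\omega>0$ is chosen below. This market has $a^*=1$.

For $0<y\le1/4$ and $r\in\{1,\lceil p/2\rceil\}$, define $\phi\in\mathbb R^p$ by $\phi_i=y^i/r$ for $i>p-r$, and $\phi_i=0$ otherwise. Set

$$
M_y=M_0-e_1\phi',\qquad G(s)=\phi'(sI-L)^{-1}e_1=\frac1r\sum_{i=p-r+1}^p(y/s)^i .
$$

Then $\det\{M_y+(\tfrac12+s)I\}=s^p\{1-G(s)\}$. This polynomial vanishes at $s=y$ and has no root with $|s|>y$. Hence $M_y$ has limit $1/(1+2y)$, and both markets belong to $\mathcal M_\Lambda$.

Write $b_t=1+2v_t$ and $\Delta_t=x_t-x_{t-1}$. Let $\mathcal F_t$ be generated by the positions up to $t$ and the policy's randomization. Call $\tau\in\{1,\dots,T+1\}$ *predictable* if $\tau-1$ is a stopping time. All expectations in this appendix are taken under $M_0$.

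### Lemma A.1: evidence required before a move

*Let $\tau$ be predictable, with $v_t>y$ for $t<\tau$. Suppose that an event in $\mathcal F_{\tau-1}$ has probability at least $1-\alpha$ under $M_0$ and at most $\alpha$ under $M_y$. Then*

$$
E\sum_{t<\tau}(\phi'\Delta_t)^2\ge\tfrac29\log(1/\alpha).
$$

**Proof.** Given the past, $x_t$ is in bijection with the residual $b_tx_t+M_0\Delta_t$. The last $p-1$ coordinates of this residual have the same law in both markets. Condition on them, and call the first coordinate $Z$. Then $\phi'\Delta_t=qZ+u$, where $u$ is known and $q=G(b_t-\tfrac12)\in[0,\tfrac12]$.

Under $M_0$ the variable $Z$ is standard normal. Under $M_y$ the variable $(1-q)Z-u$ is standard normal. The Kullback–Leibler divergence of the first law from the second is

$$
-\log(1-q)-q+\tfrac12(q^2+u^2)\le\tfrac32(q^2+u^2).
$$

By the chain rule, the divergence $\mathrm{KL}$ between the stopped experiments is at most $\tfrac32E\sum_{t<\tau}(\phi'\Delta_t)^2$.

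The Bretagnolle–Huber inequality states that $P(A^c)+P'(A)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$ (Tsybakov, 2009, Chapter 2). It gives $\mathrm{KL}\ge\log\{1/(4\alpha)\}\ge\tfrac13\log(1/\alpha)$. ∎

### An energy identity

For $y\le v\le1/2$, define

$$
P_v=\int_0^\infty e^{-2vs}e^{L's}\phi\phi'e^{Ls}\,ds,\qquad \|x\|_v^2=x'P_vx,\qquad \nu_v=E\|\zeta_t\|_v^2 .
$$

The matrix $P_v$ is positive definite because $\phi_p\ne0$. It solves

$$
(vI-L)'P_v+P_v(vI-L)=\phi\phi'. \tag{A.1}
$$

Multiplying by $P_v^{-1}$ and taking traces gives $\phi'P_v^{-1}\phi=2pv$. Hence $(\phi'x)^2\le2pv\|x\|_v^2$.

The function $\phi'e^{Ls}e_1=\sum_i\phi_is^{i-1}/(i-1)!$ is nonnegative and at most $(y/r)e^{ys}$. Therefore

$$
\|e_1\|_v^2\le\frac yr\,G(2v-y)\le\frac yr\,(y/v)^{p-r+1}.
$$

For $r=1$, direct integration gives

$$
\|e_1\|_v^2=\binom{2p-2}{p-1}\frac{y^{2p}}{(2v)^{2p-1}}\le\frac v2\,(y/v)^{2p}.
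$$

Only finitely many pairs $(\phi,v)$ are used below. Choose $\omega$ so small that $\nu_v\le2\|e_1\|_v^2$ for all of them. Then

$$
\nu_v\le v\,(y/v)^{2p}\quad(r=1),\qquad\qquad \nu_v\le\frac{4y}p\,(y/v)^{p/2}\quad(r=\lceil p/2\rceil). \tag{A.2}
$$

Finally, multiply (3.1) by $2\Delta_t'P_v/b_t$ and use (A.1). For every capacity path,

$$
\|x_t\|_v^2-\|x_{t-1}\|_v^2+\frac{(\phi'\Delta_t)^2+2(v_t-v)\|\Delta_t\|_v^2}{b_t}=\frac2{b_t}\Delta_t'P_v\zeta_t . \tag{A.3}
$$

### Lemma A.2: evidence available above a level

*Let $\sigma\le\tau$ be predictable, with $v_t\ge v$ for all $t<\tau$. Then*

$$
E\sum_{\sigma\le t<\tau}(\phi'\Delta_t)^2\le2\max(1,2pv)\bigl\{E\|x_{\sigma-1}\|_v^2+4\nu_v\,E(\tau-\sigma)\bigr\}.
$$

**Proof.** One has $b_tI+M_0=\tfrac12b_tI+(v_tI-L)$. By (A.1), the second summand has a nonnegative quadratic form in the $P_v$ inner product. Thus $\|(b_tI+M_0)^{-1}\|_v\le2/b_t$.

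Since $\Delta_t=(b_tI+M_0)^{-1}(\zeta_t-b_tx_{t-1})$, the right side of (A.3) has conditional mean at most $4\nu_v$. The fraction on the left is at least

$$
\frac{(\phi'\Delta_t)^2}{\max(1,2pv)}\cdot\frac{1+2(v_t-v)}{1+2v_t}\ge\frac{(\phi'\Delta_t)^2}{2\max(1,2pv)} .
$$

Sum over $\sigma\le t<\tau$ and take expectations. ∎

### Lemma A.3: the gain from waiting

*Let $pv\le1/6$, $v<v'\le1/2$, and $\theta=(v'-v)/8$. Let $\sigma\le\tau$ be predictable, with $v_t\ge v'$ for all $t<\tau$. Then*

$$
E\|x_{\tau-1}\|_v^2\le E\|x_{\sigma-1}\|_v^2+\frac{32\nu_v}{\theta}\log\{1+e\theta\,E(\tau-\sigma)\}.
$$

**Proof.** Norms and adjoints refer to $P_v$. By (A.1), $L+L^\dagger=2vI-P_v^{-1}\phi\phi'$. This operator has eigenvalue $2v$ with multiplicity $p-1$, and the further eigenvalue $2v(1-p)$. Since $\operatorname{tr}L^2=0$,

$$
2\|L\|_{\rm HS}^2=\|L+L^\dagger\|_{\rm HS}^2=4v^2p(p-1).
$$

Hence $\|L\|\le\sqrt2\,pv<1/4$, so $\|M_0\|\le1$ and $\|M_0^{-1}\|\le4$.

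Write $x_t=B_t(x_{t-1}+M_0^{-1}\zeta_t)$, with $B_t=(b_tI+M_0)^{-1}M_0$. Apply (A.3) with $\zeta_t=0$, in which case $\|\Delta_t\|\ge\|x_{t-1}\|/2$. For $t<\tau$ this gives

$$
\|B_t\|^2\le1-\frac{v_t-v}{2b_t}\le1-2\theta .
$$

If $u$ is a centred Gaussian vector, $\gamma>0$, and $2\gamma E\|u\|^2\le\theta$, integration along the principal axes gives

$$
Ee^{\gamma\|x+u\|^2}\le(1-\theta)^{-1/2}e^{\gamma\|x\|^2/(1-\theta)} .
$$

Let $Z_t=\exp\{\theta\|x_t\|^2/(32\nu_v)\}\ge1$. Since $E\|M_0^{-1}\zeta_t\|^2\le16\nu_v$, the last two displays imply, on $\{t<\tau\}$,

$$
E(Z_t\mid\mathcal F_{t-1})\le(1-\theta)^{-1/2}Z_{t-1}^{(1-2\theta)/(1-\theta)}\le e^\theta Z_{t-1}^{1-\theta}\le Z_{t-1}+e\theta .
$$

The last step is the weighted arithmetic–geometric mean inequality. Summing, and using $Z_{\sigma-1}\ge1$,

$$
E(Z_{\tau-1}\mid\mathcal F_{\sigma-1})\le Z_{\sigma-1}\{1+e\theta\,E(\tau-\sigma\mid\mathcal F_{\sigma-1})\}.
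$$

Take logarithms and apply Jensen's inequality twice. ∎

### Proof of Theorem 3

Put $v_*=\varepsilon/\{2(1-\varepsilon)\}\le\varepsilon$, so that $a_t\ge1-\varepsilon$ means $v_t\le v_*$.

*Part (a).* Take $r=1$ and $y=v_*$. Then $M_y$ has limit $1-\varepsilon$, so the event that the report is at least $1-\varepsilon$ satisfies Lemma A.1 with $\tau=T+1$. Lemma A.2 with $v=1/2$ and $\sigma=1$, together with (A.2), gives

$$
\tfrac29\log(1/\alpha)\le4p(2\varepsilon)^{2p}T .
$$

*The alternative at each level.* Fix a policy that succeeds by time $T$ with probability at least $1-\alpha$ throughout the class. For $v\in[v_*,2v_*]$, let $\tau(v)$ be the first $t\le T$ with $v_t\le v$, or $T+1$ if there is none. Define $y(v)$ by

$$
1+2y(v)=(1-\eta)(1+2v).
$$

Then $y(v_*)=v_*/R$ and $0<y(v)\le v-\eta/2$. Also $pv\le1/6$.

Under $M_0$, success implies $\tau(v)\le T$. Under $M_{y(v)}$, the same event is a violation of the buffer. Lemma A.1 therefore applies with $\tau=\tau(v)$ and $y=y(v)$.

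*Part (b).* Take $r=1$ and $v=v_*$. Lemma A.2 and (A.2) give $\tfrac29\log(1/\alpha)\le8\varepsilon R^{-2p}T$.

*Part (c).* Take $r=\lceil p/2\rceil$ and $\delta=v_*/p$. For $0\le i\le p$, put

$$
\bar v_i=2v_*-i\delta,\qquad \tau_i=\tau(\bar v_i),
$$

and set $\tau_i=1$ for $i<0$. Let $\phi^{(j)}$ be the vector built from $y_j=y(\bar v_j)$. For $i\le j$, let $\|\cdot\|_{ji}$ and $\nu_{ji}$ denote the norm and noise energy formed from $\phi^{(j)}$ at level $\bar v_i$. Since

$$
\frac{y_j}{\bar v_i}\le1-\frac{j-i}{2p}-\frac{\eta}{4\varepsilon},
$$

the second bound in (A.2) gives

$$
\nu_{ji}\le8\delta W_{ji},\qquad W_{ji}=e^{-(j-i)/4}\,e^{-p\eta/(8\varepsilon)}. \tag{A.4}
$$

First bound the energy present at time $\tau_{i-1}-1$. Partition $[1,\tau_{i-1})$ into the intervals $[\tau_{i-2m},\tau_{i-m})$, where $m$ runs over the powers of two not exceeding $i$. Before $\tau_{i-m}$ one has $v_t>\bar v_i+m\delta$. Apply Lemma A.3 to each interval, with $\theta=m\delta/8$, starting from $x_0=0$. By (A.4),

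$$
E\|x_{\tau_{i-1}-1}\|_{ji}^2\le1024\,W_{ji}U_i,\qquad
U_i=\sum_m\frac1m\log\{1+m\delta\,E(\tau_{i-m}-\tau_{i-2m})\}.
$$

Put $t_0=\delta T/p$. For each $m$, one has $\sum_{i=0}^p(\tau_{i-m}-\tau_{i-2m})\le mT$. Concavity of the logarithm and the inequality $\log(1+x)\le4x^{1/4}$ give

$$
\frac1{p+1}\sum_{i=0}^pU_i\le\sum_{m=1,2,4,\dots}\frac{\log(1+m^2t_0)}m\le14\,t_0^{1/4}. \tag{A.5}
$$

Now apply Lemma A.1 at level $j$. Split its sum into the intervals $[\tau_{i-1},\tau_i)$, $0\le i\le j$, and apply Lemma A.2 at level $\bar v_i$ to each. The result is

$$
c\log\frac1\alpha\le\sum_{i\le j}W_{ji}\bigl\{U_i+\delta\,E(\tau_i-\tau_{i-1})\bigr\}.
$$

Average over $j=0,\dots,p$. Since $\sum_{j\ge i}W_{ji}\le5e^{-p\eta/(8\varepsilon)}$, inequality (A.5) yields

$$
t_0^{1/4}+t_0\ge c\,e^{p\eta/(8\varepsilon)}\log(1/\alpha).
$$

The quantity multiplying $c$ is at least one, so $t_0$ itself satisfies this bound with a smaller $c$. Finally, $t_0\le\varepsilon T/p^2$. ∎

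## Appendix B. Coverage and resolution

### Proof of Proposition 4(a)

Let $w^*B=\mu w^*$ and $y_t=w^*x_t$. Fix $1\le l\le h$. The variable $u_t=y_{t+l}-\mu^ly_t$ is centred Gaussian, is independent of the history up to $t$, and has positive variance. Scale $w$ so that $E|u_t|^2=1$.

Put $q=\beta/\sqrt2$. If $|\hat r_l(w)-\mu^l|>\beta$, then for some $\epsilon\in\{\pm1,\pm\mathrm i\}$,

$$
\sum_{t<n}H_t\ge0,\qquad H_t=q\operatorname{Re}(\epsilon u_t\bar y_t)-q^2|y_t|^2 .
$$

Given the history up to $t$, the variable $\exp\{q\operatorname{Re}(\epsilon u_t\bar y_t)-q^2|y_t|^2/2\}$ has mean at most one. Weighting by it shifts the mean of $u_t$ and leaves its covariance unchanged. If $\sigma_1^2+\sigma_2^2=1$ are the principal variances of $u_t$, then for every shift $z$,

$$
Ee^{-q^2|u_t+z|^2/2}\le\prod_{i=1}^2(1+q^2\sigma_i^2)^{-1/2}\le(1+q^2)^{-1/2}.
$$

Consequently,

$$
E\left[\exp\Bigl\{q\operatorname{Re}(\epsilon u_t\bar y_t)-\tfrac{q^2}2|y_t|^2-\tfrac{q^2}2|y_{t+l}|^2\Bigr\}\,\Big|\,x_0,\dots,x_t\right]\le(1+q^2)^{-1/2}.
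$$

Each residue class modulo $l$ in $[0,n)$ has at least $k$ members. Within a class, move half of each term $q^2|y_t|^2$ to the preceding member, discarding that half for the first member. Iterated conditioning then shows that the sum of $H_t$ over the class has exponential moment at most $(1+q^2)^{-(k-1)/2}$.

By convexity, $l^{-1}\sum_{t<n}H_t$ obeys the same bound, which is at most $e^{-\beta^2k/64}$. Apply Markov's inequality and sum over the $4h$ pairs $(\epsilon,l)$. ∎

### Lemma B.1: two annihilating filters

*Under the conditions of Proposition 4(b), let*

$$
\Theta(z)=\prod_{i=1}^p\frac{z-\mu_i}{1-\bar\mu_iz}=\sum_{j\ge0}\Theta_jz^j .
$$

*Then $\sum_j|\Theta_j|\le7^p$ and $\sum_{j>h}|\Theta_j|\le\beta$. If $X$ is a contraction with $\prod_i(X-\mu_iI)=0$, then $\|f(X)\|\le\beta$ for both $f(z)=z^h$ and $f(z)=\sum_{j\le h}\Theta_jz^j$.*

**Proof.** Put $r=1+\delta/2$. The norm $\sum_j|f_j|r^j$ is submultiplicative. For one factor of $\Theta$ it equals

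$$
|\mu_i|+\frac{(1-|\mu_i|^2)r}{1-|\mu_i|r}\le7,
$$

because $1-|\mu_i|r\ge(1-|\mu_i|)/2$. The full sum is thus at most $7^p$, and the tail is at most $7^pe^{-\delta h/3}\le\beta$. Since $\Theta(X)=0$, the tail bound proves the claim for the second filter.

For the first filter, let $\varphi(z)=z^h-\Theta(z)\sum_{j\le h}\bar\Theta_jz^{h-j}$, so that $\varphi(X)=X^h$. On the unit circle $|\Theta|=1$, and therefore

$$
|\varphi(z)|=\Bigl|\sum_{j>h}\bar\Theta_jz^{h-j}\Bigr|\le\beta .
$$

The inequality of von Neumann (1951) states that $\|\varphi(X)\|\le\max_{|z|=1}|\varphi(z)|$ for a contraction $X$ and a rational $\varphi$ with no pole in the closed disc. ∎

### Proof of Proposition 4(b)

Let $f$ be either filter of Lemma B.1. Put $A=1$ for the first and $A=7^p$ for the second, so that $\sum_l|f_l|\le A$. For any sequence $y$, write $y_t^f=\sum_lf_ly_{t+l}$.

*Step 1: normalization.* The set $\mathcal Z$ is unchanged by an invertible change of coordinates. Choose coordinates in which the stationary covariance is $I$. Then $BB'+\Sigma=I$, so $B$ is a contraction. For $|z|=1$, the spectral density is

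$$
F(z)=(I-\bar zB)^{-1}\Sigma(I-zB')^{-1}=(I-\bar zB)^{-1}+(I-zB')^{-1}-I .
$$

Taking traces,

$$
\operatorname{tr}F(z)=\sum_i\frac{1-|\mu_i|^2}{|z-\mu_i|^2}\le\frac{2p}\delta\le h . \tag{B.1}
$$

*Step 2: a periodic version.* Let $\tilde x$ be the $N$-periodic solution driven by $\xi_1,\dots,\xi_N$. For $0\le t<N$,

$$
x_t=\tilde x_t+B^t(x_0-\tilde x_0).
$$

Put $z_j=e^{2\pi\mathrm ij/N}$ and $d_j=N^{-1/2}\sum_{t<N}\bar z_j^{\,t}\tilde x_t$. The vectors $d_j$ are centred Gaussian, with $Ed_jd_j^*=F(z_j)$. They are independent within each of the ranges $0\le j\le N/2$ and $N/2<j<N$. Moreover,

$$
\tilde S_f:=\sum_{t<N}\tilde x_t^f\tilde x_t'=\sum_jf(z_j)d_jd_j^*,\qquad
\frac{E\tilde S_f}N=\sum_lf_l\sum_{q\in\mathbb Z}\Gamma_{l+qN},
$$

where $\Gamma_l=B^l$ and $\Gamma_{-l}=\Gamma_l'$ for $l\ge0$. Define $\tilde S_1$ in the same way, from the constant filter $1$.

For $0\le l\le h$ and $q\neq0$, Lemma B.1 gives $\|\Gamma_{l+qN}\|\le\beta^{|q|}$. Hence

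$$
\|E\tilde S_1-NI\|\le3\beta N,\qquad\|E\tilde S_f\|\le4\beta AN .
$$

*Step 3: concentration.* A centred Gaussian vector $u$ satisfies $E|u|^{2q}\le2^qq!\,(E|u|^2)^q$. By Hölder's inequality and (B.1), $E(d_jd_j^*)^q\preceq2^qq!\,h^{q-1}F(z_j)$. Summing the exponential series gives

$$
\log Ee^{sd_jd_j^*}\preceq(s+8s^2h)F(z_j),\qquad|s|\le1/(4h).
$$

Tropp (2012, Corollary 3.3) states that $E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log Ee^X}$ for fixed Hermitian $H$ and random Hermitian $X$. Iterate this over either range of indices, using $\sum_jF(z_j)\preceq2NI$ and $s=\beta/(32h)$. For any fixed real weights with $|c_j|\le1$, Markov's inequality yields

$$
P\Bigl\{\Bigl\|\sum_jc_j\{d_jd_j^*-F(z_j)\}\Bigr\|\ge\beta N\Bigr\}\le2p\,e^{-\beta^2N/(64h)}.
$$

Apply this to both ranges, with the weights $1$, $\operatorname{Re}f(z_j)/A$, and $\operatorname{Im}f(z_j)/A$ for both filters. Outside an event of probability at most $20pe^{-\beta^2k/64}$,

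$$
\|\tilde S_1-NI\|\le5\beta N,\qquad\|\tilde S_f\|\le8\beta AN. \tag{B.2}
$$

Next let $Y$ be the $p\times h$ matrix formed from $h$ consecutive values of $\tilde x$. Then $\|EYY'\|\le2h$. Also $\|EY'Y\|\le h$, because $EY'Y$ is a principal submatrix of the circulant with eigenvalues $\operatorname{tr}F(z_j)$.

A centred Gaussian $p\times h$ matrix satisfies $P(\|Y\|\ge u)\le(p+h)e^{-u^2/(2\sigma^2)}$, where $\sigma^2$ is the larger of these two norms (Tropp, 2012, Theorem 1.5). Outside a further event of probability at most $6he^{-\beta^2k/64}$, therefore,

$$
\|Y\|\le\beta\sqrt N\quad\text{on each of the windows }[0,h),\ [h,2h),\ [n,N). \tag{B.3}
$$

*Step 4: the initial condition.* Assume (B.2) and (B.3), and take any $w\ne0$. Write $y_t=\tilde y_t+\psi_t$, where

$$
\tilde y_t=w^*\tilde x_t,\qquad \psi_t=w^*B^t(x_0-\tilde x_0).
$$

Put $U=\sqrt N|w|$ and $V=\|\psi\|_{\ell^2[0,\infty)}$. Let $\|y\|$ denote the Euclidean norm on $[0,n)$.

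The left shift is a contraction on the subspace of $\ell^2$ annihilated by the characteristic polynomial of $B$, and $\psi$ belongs to this subspace. By Lemma B.1, both $\psi^f$ and the restriction of $\psi$ to $[h,\infty)$ have norm at most $\beta V$. Restricting $y$ first to $[h,n)$ and then to $[0,h)$ gives

$$
\|y\|\ge(1-6\beta)U-\beta V,\qquad\|y\|\ge(1-\beta)V-\beta U .
$$

Adding these inequalities shows that $U+V\le3\|y\|$.

Over one period, $\tilde y^f$ has norm at most $2AU$. On $[0,h)$ it has norm at most $2\beta AU$, by (B.3). Hence

$$
\Bigl|\sum_{t<n}\tilde y_t^f\,\overline{\tilde y_t}\Bigr|\le10\beta AU^2,\qquad
\Bigl|\sum_{t<n}\tilde y_t^f\,\bar\psi_t\Bigr|\le4\beta AUV,\qquad
\Bigl|\sum_{t<n}\psi_t^f\,\bar y_t\Bigr|\le\beta V\|y\| .
$$

The first bound removes the window $[n,N)$ from $w^*\tilde S_fw$. The second splits the sum at $t=h$. The three sums add up to $\sum_{t<n}y_t^f\bar y_t$, so

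$$
\Bigl|\sum_lf_l\,\hat r_l(w)\Bigr|\le93\beta A .
$$

*Step 5: conclusion.* Every $z\in\mathcal Z$ now satisfies $|f(z)|\le94\beta A$. The first filter gives $|z|^h\le94\beta<1$. The second filter and the tail bound then give $|\Theta(z)|\le100\cdot7^p\beta$. At least one of the $p$ factors of $\Theta(z)$ therefore has modulus at most $700\beta^{1/p}$. ∎

## Appendix C. Capacity guarantees

### Proof of Theorem 5

*Safety.* In each epoch, condition on the past and apply Proposition 4(a) to an eigenvalue that attains the minimum in (3.2). If it belongs to $\mathcal Z$, then $\hat g\le g$. The update (3.7) changes the gap to

$$
g'=g-(1-g)(\hat g-\eta)_+ . \tag{C.1}
$$

If $\eta<g<1$ and $\hat g\le g$, then $\eta<g'\le g$. Induction and a union bound over the $n_{\rm ep}(J+1)$ epochs prove the first assertion.

*Progress.* Now let the market belong to $\mathcal M_\Lambda$. Its initial gap lies in $[1/4,1/2]$, and so is at most $2\gamma_0$. While $a<a^*$, equation (3.2) gives

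$$
1-|\mu|^2=\frac{\Pi(\mu)}{|1+a\lambda|^2}\ge\frac g{(1+\Lambda)^2},\qquad\text{so that}\qquad|\mu|\le1-\kappa g .
$$

Thus Proposition 4(b) applies, with $\delta=\kappa\gamma_j$, to every epoch of phase $j$ that begins with $g>\gamma_j$. By the choice of $k$, all the required coverage and resolution events hold together with probability at least $1-\alpha$.

On these events, it suffices to show that a phase beginning with $g\le2\gamma_j$ ends with $g\le\gamma_j$. Consider an epoch with $g>\gamma_j$, and note that $1-g\ge1/2$ in (C.1).

Suppose first that $\eta\le\varepsilon/D$. Put $\ell=1+Dp\eta/\varepsilon\le2p$. Then $\ell\le h_j\le31p/(\kappa\gamma_j)$. By (3.6), every $z\in\mathcal Z$ has $|z|\le e^{-\ell/h_j}$. Since $\Pi(z)\ge(1-|z|)/(1+|z|)$,

$$
\hat g\ge\tanh\frac{\ell}{2h_j}\ge\frac\ell{3h_j}\ge\frac{\ell\gamma_j}{Dp}\ge\eta+\frac{\gamma_j}{Dp}. \tag{C.2}
$$

Each such epoch lowers $g$ by at least $\gamma_j/(2Dp)$. Hence $\lceil2Dp\rceil$ epochs suffice.

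Suppose instead that $\eta>\varepsilon/D$. By (3.6), every $z\in\mathcal Z$ lies within pseudohyperbolic distance $\varrho=1/(4R)$ of some eigenvalue $\mu_i$. The function $\Pi$ is positive and harmonic in the disc, so Harnack's inequality gives

$$
\Pi(z)\ge\frac{1-\varrho}{1+\varrho}\,\Pi(\mu_i)\ge g-\frac g{2R}.
$$

Because $g\ge\varepsilon$, one has $g-\eta\ge g/R$. Therefore $\hat g-\eta\ge(g-\eta)/2$, and (C.1) gives $g'-\eta\le\tfrac34(g-\eta)$. The quantity $g-\eta$ starts below $2\gamma_j$, and it exceeds $\gamma_j/R$ as long as $g>\gamma_j$. Hence $\lceil4\log(2R)\rceil$ epochs suffice.

After phase $J$ the gap is at most $\gamma_J=\varepsilon$, which proves (3.3).

*Duration.* The total time is $1+(k+1)n_{\rm ep}\sum_jh_j\le Ck\,n_{\rm ep}h_J$.

If $\eta\le\varepsilon/D$, then $n_{\rm ep}\le Cp$ and $h_J\le Cp/\varepsilon$. Also $\beta^{-2}\le CR^{2Dp}$, because $\eta/\varepsilon\le\log R$. This gives the upper bound in (3.4).

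If $\eta>\varepsilon/D$, then

$$
n_{\rm ep}\le Cp\log(2R),\qquad h_J\le\frac{Cp\log(2R)}\varepsilon,\qquad k\le C(2800R)^{2p}\log(2R)\log\frac p{\alpha\varepsilon}.
$$

This gives the upper bound in (3.5). It also gives that in (3.4), since in this case $R\ge e^{1/D}$. ∎

### The singular value version

Let $\bar\rho$ be as in Section 4. On the coverage event, the covered eigenvalue satisfies $|\mu|\le\bar\rho$. Hence $(1-\bar\rho)/(1+\bar\rho)\le g$, and safety is preserved.

The operator norm of a matrix is at most twice its numerical radius. The numerical radius of $S_0^{-1/2}S_hS_0^{-1/2}$ is $\max_w|\hat r_h(w)|$. For $\eta\le\varepsilon/D$, Proposition 4(b) therefore gives $\bar\rho^{\,h}\le187\beta\le e^{-\ell}$, and (C.2) continues to hold.

### Proof of Theorem 1

The upper bounds are Theorem 5, and the lower bound in (3.5) is Theorem 3(b). For the lower bound in (3.4), there are two cases. If $R\le2$, then $\log R\le2\eta/\varepsilon$, and Theorem 3(c) applies. If $R\ge2$, then $R^{2p}\ge\tfrac12p^2R^{p/16}$, and Theorem 3(b) applies. ∎
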